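# Realizing Smooth Positive Quantum State Functions at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized SWAP tests give access to nonlinear functions of an unknown quantum state through expectation values. We determine the cost of producing the transformed states themselves. Fix $f(x)=xg(x)$ with $g$ smooth and strictly positive on $[0,1]$, and let $F(\rho)=f(\rho)/\operatorname{Tr}f(\rho)$. We identify an explicit function $C_f(\rho)$ of the spectrum with the following property. For any $c>c_0\ge1$, a polynomial-size circuit turns $\lceil cM\rceil$ copies of any state with $C_f(\rho)\le c_0$ into $F(\rho)^{\otimes M}$, with total trace-norm error $O(M^{-1/2})$. The circuit acts on the copies only through controlled SWAPs. The error constant depends on $f,c_0,c$, but not on the dimension, rank or spectral gaps. Conversely, no channels using fewer than $C_f(\rho)$ copies per output have vanishing error on a neighborhood of $\rho$, provided the Hilbert space is larger than the support of $\rho$. As applications, we bound the cost of degree-$n$ polynomials by $4n^2(\max g/\min g)^2$, and find the exact cost of the normalized powers $\rho^\alpha/\operatorname{Tr}\rho^\alpha$, $\alpha>1$, for mixed states whose nonzero eigenvalues are bounded below.

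## I. Introduction

Many tasks in quantum information ask for a nonlinear function of a state that is available only as identical copies. Examples include suppressing noise, filtering a spectrum, and lowering the temperature of a Gibbs state with unknown Hamiltonian. Sometimes an expectation value suffices. When the result is to be stored, transmitted or measured collectively, one needs independent physical copies of the transformed state.

The quantum state function (QSF) framework of Yao, Liu, Lin and Wang [1] addresses the first situation. It superposes the cyclic permutations of the generalized SWAP test [2] to estimate observables of $\sum_j\alpha_j\rho^j$, with an overhead governed by $\gamma=\sum_j|\alpha_j|$. Its authors observe that such classical access avoids Horodecki's theorem [3], which forbids the operation $\rho^{\otimes n}\mapsto\rho^n$. This leaves open where the physical limit lies: how many copies of $\rho$ must be spent for each copy of $f(\rho)/\operatorname{Tr}f(\rho)$?

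Existing methods answer parts of this question. Density matrix exponentiation [4] works in every dimension, but its errors accumulate over the outputs. Optimal linear rates are known for changing the purity of a qubit [5, 6]. Local asymptotic normality [7] applies when the dimension is fixed and the number of copies grows. For many-qubit states, however, the dimension usually far exceeds the number of copies.

Here we answer the question uniformly in the dimension, for every fixed $f$ such that $f(x)/x$ is smooth and positive. The protocol attaches a flag qubit to each copy, rotates it by an angle controlled by a sum of SWAPs, and keeps the copies whose flag reads 0. The copies serve as a shared reference for one another, which makes the protocol economical but correlates its outputs. We cancel these correlations by squeezing the flags beforehand. The required squeezing exists at every cost above $C_f(\rho)$, and a Kadison–Schwarz argument excludes every lower cost for a protocol that works in all dimensions.

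## II. The Coherent Filtering Framework

Call $f$ *admissible* if $f(x)=xg(x)$ with $g\in C^\infty[0,1]$ and $g>0$. Put $Z=\operatorname{Tr}f(\rho)$ and $F(\rho)=f(\rho)/Z$. Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

Let $p_1,\dots,p_r$ be the nonzero eigenvalues of $\rho$, with multiplicity, and append $p_0=0$. For a nonnegative vector $q$, let $\Pi_q$ project onto the orthogonal complement of $(\sqrt{q_j})_j$. With $D=\operatorname{diag}\big(f'(p_j)/\sqrt{g(p_j)}\big)$ and all indices in $\{0,\dots,r\}$, define

$$
\Gamma_f(\rho)=\max\left\{\max_{j\ne k}\frac{f[p_j,p_k]^2}{g(p_k)},\ \big\|\Pi_pD\,\Pi_{f(p)}\big\|^2\right\},\qquad C_f(\rho)=\frac{\Gamma_f(\rho)}{Z}. \tag{1}
$$

The first term accounts for the unknown eigenvectors and the second for the unknown eigenvalues. The second term is the least $\Gamma'\ge g(0)$ such that, for real $a_j$,

$$
\operatorname{Var}_{j\sim p}\big(f'(p_j)a_j\big)\le\Gamma'\sum_jf(p_j)a_j^2\quad\text{whenever}\quad\sum_jf(p_j)a_j=0. \tag{2}
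$$

Appending further zeros does not change (1), so $C_f$ is continuous in each dimension. Also $g(p_j)\le\Gamma_f(\rho)$ for all $j\ge 0$, and $1\le C_f\le(\max|f'|/\min g)^2$.

**Theorem 1.** *Let $f$ be admissible and $c>c_0\ge1$. There is a constant $K=K(f,c_0,c)$ and, for each $M$, a protocol $\Lambda_M$ such that*

$$
\big\|\Lambda_M(\rho^{\otimes\lceil cM\rceil})-F(\rho)^{\otimes M}\big\|_1\le K/\sqrt M
$$

*for every finite-dimensional state with $C_f(\rho)\le c_0$. The protocol is the same in all dimensions. It uses $\operatorname{poly}(M)$ controlled SWAPs and operations on ancilla qubits, and then discards all but $M$ registers.*

Since $C_f$ is bounded, taking $c_0=\sup C_f$ removes the promise on $\rho$. The next theorem, proved in Appendix D, shows that the cost is optimal.

**Theorem 2.** *Let $f$ be admissible and let $\rho$ be a state on $\mathbb C^d$ of rank less than $d$. Suppose arbitrary channels $\Lambda_M$ satisfy $\|\Lambda_M(\rho'^{\otimes\lceil cM\rceil})-F(\rho')^{\otimes M}\|_1\to0$ for each state $\rho'$ in a neighborhood of $\rho$. Then $c\ge C_f(\rho)$. If $\rho$ has full rank, the same holds with the index $0$ omitted from (1).*

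### A. The circuit

Take $N$ copies, each with a flag qubit, and set

$$X_a=\frac1N\sum_{b\ne a}\mathrm{SWAP}_{ab},$$

where the SWAPs do not touch the flags. Extend smooth real functions on $[0,1]$ or $[0,1]^2$ to smooth real $2\pi$-periodic ones. In terms of Fourier coefficients, define

$$w(X_a,X_b)=\sum_{m,n}\hat w_{mn}e^{imX_a}e^{inX_b},\qquad \|w\|_*=\sum_{m,n}|\hat w_{mn}|(1+|m|+|n|)^3.$$

Let $\sigma^+=|1\rangle\langle0|$ and the Pauli matrix $Y$ act on flags. For a function $\phi$ and symmetric kernels $w_1,w_2$, put

$$
\begin{aligned}
H_1&=\frac{i}{2(N-1)}\sum_{a\ne b}\sigma_a^+\sigma_b^+\,w_1(X_a,X_b)+\text{h.c.},\\
H_2&=\frac{i}{2(N-1)}\sum_{a\ne b}\sigma_a^+\sigma_b^+\,\mathrm{SWAP}_{ab}\,w_2(X_a,X_b)+\text{h.c.},\\
H_3&=\sum_aY_a\,\phi(X_a),\qquad\qquad U=e^{-iH_3}e^{-iH_2}e^{-iH_1}.
\end{aligned}
$$

> **Algorithm 1: Coherent filtering**
>
> **Input:** constants $\Gamma_0<\Gamma$, and $N$ working copies and $\Omega(N)$ calibration copies of a state with $\Gamma_f(\rho)\le\Gamma_0$.
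>
> 1. Choose a smooth $\theta:[0,1]\to(0,1)$ equal to $g/\Gamma$ near $\{g\le\Gamma_0\}$. Set $\phi=\arccos\sqrt\theta$, and take $w_2$ from Lemma 4.
> 2. Estimate the fixed-size matrix $\mathsf G$ of Lemma 4 from the calibration copies, and compute $w_1$.
> 3. Initialize the flags to $|0\rangle$ and apply $U$.
> 4. Measure the flags and keep the set $S$ of copies with flag 0.

We write $h(x)=x\theta(x)$, so that $h=f/\Gamma$ near every $p_j$.

### B. Analysis

The circuit preserves the support of $\rho$, so we restrict to it and use an eigenbasis. A *particle* consists of a flag, a data register and a purifying register. Its Hilbert space $\mathfrak h$ consists of pairs $W=(W_0,W_1)$ of $r\times r$ matrices, on which data operators act from the left. The data marginal is $\rho(W)=W_0W_0^\dagger+W_1W_1^\dagger$. The input is $\psi_0^{\otimes N}$ with $\psi_0=(\sqrt\rho,0)$. The purification is used only in the analysis.

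The *symbol* $\mathsf h(W)$ of a Hamiltonian above is its energy per particle in $W^{\otimes N}$, with each $X_a$ replaced by $\rho(W)$ acting on register $a$. It generates the flow $i\dot W=\partial\mathsf h/\partial\overline W$. Run the three flows in order, each for unit time, and let $\psi$ be the image of $\psi_0$. Let $T:\psi_0^\perp\to\psi^\perp$ be the derivative of this map followed by orthogonal projection. It is real-linear and symplectic. Put $\Sigma=TT^{\mathsf T}$, where transposition refers to $\operatorname{Re}\langle\cdot,\cdot\rangle$.

Let $\mathcal N$ count the particles orthogonal to $\psi$. As in [8], identify the symmetric $N$-particle space with the part $\mathcal N\le N$ of the Fock space over $\psi^\perp$. Write $\Psi^{\le N}$ for the truncation of a Fock vector, and $\hat\varphi(v)=\hat a(v)+\hat a^\dagger(v)$ for the fields. The *Gaussian vector* of $T$ is $\Psi=\mathbb V\Omega$, where $\Omega$ is the vacuum and the unitary $\mathbb V$ satisfies $\mathbb V^\dagger\hat\varphi(v)\mathbb V=\hat\varphi(T^{\mathsf T}v)$.

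Constants denoted by $K$ may change from line to line. They never depend on $N$, $r$ or $\rho$.

**Lemma 3.** *For a suitable choice of the phase of $\Psi$,*

$$\|U\psi_0^{\otimes N}-\Psi^{\le N}\|\le K/\sqrt N,\qquad \|(\mathcal N+1)^q\Psi\|\le K_q\quad(q=1,2,\dots).$$

*The constants depend only on bounds for $\|\phi\|_*,\|w_1\|_*,\|w_2\|_*$. Using $w_1'$ instead of $w_1$ in $U$ adds at most $K\|w_1'-w_1\|_*$ to the first bound. Moreover, for smooth real $\chi$, measuring $N^{-1}\sum_a\chi(X_a)$ on $\rho^{\otimes N}$ estimates $\operatorname{Tr}\rho\chi(\rho)$ with mean squared error at most $K\|\chi\|_*^2/N$.*

To control the dimension, view $v\in\mathfrak h$ as a matrix with entries $v_{jk}\in\mathbb C^2$. Call a real-linear map $L$ *tame* if

$$
(Lv)_{jk}=R^{(1)}_{jk}v_{jk}+\sqrt{p_jp_k}\,R^{(2)}_{jk}\overline{v_{kj}}+\delta_{jk}\sum_l\sqrt{p_jp_l}\,\big(R^{(3)}_{jl}v_{ll}+R^{(4)}_{jl}\overline{v_{ll}}\big), \tag{3}
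$$

where all the $2\times2$ matrices $R$ have norm at most $K$. Maps on $\psi^\perp$ are extended by zero. For Hermitian $A$, let $v_A$ be the projection of $(A\sqrt{h(\rho)},0)$ onto $\psi^\perp$.

**Lemma 4.** *There are a smooth kernel $w_2$, a smooth vector-valued function $\mathbf b$, a number $\lambda$ and a rule $\mathsf G\mapsto w_1$, all depending only on $f,\Gamma_0,\Gamma$, with the following properties. Suppose $\Gamma_f(\rho)\le\Gamma_0$ and $\mathsf G=\sum_jp_j\mathbf b(p_j)\mathbf b(p_j)^{\mathsf T}$. Within distance $1/K$ of $\mathsf G$, the rule is bounded by $K$ and $K$-Lipschitz in $\|\cdot\|_*$. At $\mathsf G$ it gives $\psi=(\sqrt{h(\rho)},\sqrt{\rho-h(\rho)})$ and a tame $\Sigma$ satisfying*

$$
\operatorname{Re}\langle v_A,(\Sigma-1)v_{A'}\rangle=(1+\lambda)\operatorname{Tr}[h(\rho)A]\operatorname{Tr}[h(\rho)A'] \tag{4}
$$

*for all Hermitian $A,A'$.*

Equation (4) says that the retained data have the covariance of a product state, apart from the fluctuation of their number. The last lemma upgrades this to independence in trace norm.

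**Lemma 5.** *In the setting of Lemma 4, measure the flags of $\Psi^{\le N}$. Let $\omega_S$ be the unnormalized state of the retained data for outcome $S$, and let $\pi_S=\operatorname{Tr}\omega_S$. Then*

$$\sum_S\big\|\omega_S-\pi_SF(\rho)^{\otimes S}\big\|_1\le K/\sqrt N,\qquad\sum_S\pi_S\big(|S|-NZ/\Gamma\big)^2\le KN.$$

The three lemmas are proved in Appendices A–C.

**Proof of Theorem 1.** We may assume that $M$ is large. Choose $\delta>0$ with $(1+\delta)^3c_0<c$. Take $N=\lceil(1+\delta)^3c_0M\rceil$ working copies, and split the remaining $\Omega(M)$ copies into two halves.

Use the first half to estimate $Z=\operatorname{Tr}\rho g(\rho)\in[\min g,\max g]$ by Lemma 3. With probability $1-O(1/M)$, this yields a number $\bar Z$ in a fixed finite grid with $Z\le\bar Z\le(1+\delta)Z$. Set $\Gamma_0=c_0\bar Z$ and $\Gamma=(1+\delta)\Gamma_0$. Then $\Gamma_f(\rho)\le\Gamma_0$ and $NZ/\Gamma\ge(1+\delta)M$.

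Run Algorithm 1, calibrating on the second half. The estimate of $\mathsf G$ has mean error $O(M^{-1/2})$. By Lemmas 3 and 4, the state before the flag measurement is on average within $O(M^{-1/2})$ of $\Psi^{\le N}$, up to a phase. Output the first $M$ members of $S$, or any $M$ registers if $|S|<M$. Lemma 5 and Chebyshev's inequality give the error bound.

For the gate count, truncate the Fourier series at frequency $N$. By smoothness, this changes the Hamiltonians by less than any inverse power of $N$. Each $X_a$ is a linear combination of SWAPs. Each $H_i$ is a linear combination, of total weight $O(N)$, of products of flag Paulis, SWAPs and unitaries $e^{imX_a}$. Hamiltonian simulation by linear combinations of unitaries [9], with phase estimation for the calibration, implements all steps to accuracy $1/N$ with $\operatorname{poly}(N)$ gates. ∎

## III. Comparison with Existing Methods

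Table I compares ways of supplying $M$ transformed states with total error $\varepsilon$.

| Method | Output | Dimension | Cost |
|---|---|---|---|
| QSF [1] | Expectation values | Any | Sampling overhead $(\gamma/Z)^{2M}$ for a general joint observable |
| Exponentiation and singular value transformation [4, 10] | Copies of $F(\rho)$ | Any | $\tilde O(M^2/\varepsilon)$ for a fixed admissible polynomial |
| Qubit conversion [6] | Qubits of changed purity | 2 | Optimal linear rate |
| Purity amplification [11, 12] | Copies of an eigenstate | Any | $O(M/\varepsilon)$ at fixed gap |
| This work | Copies of $F(\rho)$, $f$ admissible | Any | $cM+O(\varepsilon^{-2})$ for $c>c_0\ge C_f(\rho)$ |

*Table I. The second row uses the standard error budget $\varepsilon/M$ per output. The last row follows from Theorem 1 by discarding surplus outputs.*

The closest results concern qubits. Bowles, Guţă and Adesso [5] reduced purification and dilution to Gaussian problems. Kazi and Marvian [6] obtained the optimal linear rates, implemented them with SWAP tests, and related them to the right-logarithmic-derivative Fisher information. Theorem 2 is an instance of the monotonicity of that quantity, which also underlies Marvian's limits on coherence distillation [13]. A related geometric formula governs pure-state conversion under symmetry [14].

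The main contribution is Theorem 1. In a fixed dimension with simple spectrum, local asymptotic normality [7] is the natural route to such rates, and it has been used for mixed-state cloning [15]. That route begins by locating the state through tomography, and its error depends on the dimension and the gaps. Algorithm 1 never estimates an eigenvector. Purity amplification [11, 12] does have dimension-independent guarantees, but for a pure target, and its error generally does not vanish at a positive rate.

Two ingredients of our construction have established origins. Averaged SWAPs act as $\rho$ in [4], and Lemma 3 adapts the Bogoliubov norm approximation of Lewin, Nam and Schlein [8]. To our knowledge, the covariance matching of Lemma 4 and the independence argument of Lemma 5 are new.

## IV. Applications

### A. Polynomial state functions

For admissible polynomials, the physical cost can be bounded without reference to the coefficient norm $\gamma$.

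**Corollary 6.** *Let $f(x)=\sum_{j=1}^n\alpha_jx^j=xg(x)$ with $0<g_-\le g\le g_+$ on $[0,1]$. Then every state satisfies $C_f(\rho)\le4n^2(g_+/g_-)^2$. The order $n^2$ cannot be improved when $g_+/g_-=3$.*

**Proof.** Bernstein's inequality gives $|g'(t)|\le(n-1)g_+/\sqrt{t(1-t)}$. Two eigenvalues $y\le x$ with distinct indices have $y\le1/2$. Integrating the inequality over $[y,x]$ gives

$$|f[x,y]|=|g(x)+y\,g[x,y]|\le g_++\frac{2(n-1)g_+\sqrt y}{\sqrt{1-y}+\sqrt{1-x}}\le2ng_+.$$

Also $|f'(x)|\le ng_+$ for $x\le1/2$, and $\sqrt{1-x}\,|f'(x)|\le ng_+$ for all $x$. At most one $p_j$ exceeds $1/2$, and the $j$th column of $\Pi_p$ has norm $\sqrt{1-p_j}$. Hence $\|\Pi_pD\|\le2ng_+/\sqrt{g_-}$. The upper bound follows from $Z\ge g_-$.

For even $n\ge4$, take $g(x)=2+T_{n-1}(2x-1)$, where $T_{n-1}$ is the Chebyshev polynomial. At the spectrum $(1/2,1/2)$ we have $g(1/2)=Z=2$ and $|f'(1/2)|\ge n-3$. Thus $C_f\ge(n-3)^2/4$. ∎

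In this Chebyshev example, $\gamma$ grows exponentially with $n$.

For $f(x)=x+x^2$, a postselected SWAP test prepares $F(\rho)$ at mean cost $4/(1+\operatorname{Tr}\rho^2)$ [16]. At a pure state, (1) gives $C_f=2$, so that test is optimal there. If one eigenvalue is $1/2$ and the remaining weight is spread evenly over a growing number of dimensions, the test costs $16/5$ in the limit, whereas $C_f\to9/5$.

### B. Normalized powers

The map $\rho\mapsto\rho^\alpha/\operatorname{Tr}\rho^\alpha$ divides the temperature of a Gibbs state by $\alpha$. Although $x^\alpha$ is not admissible, the eigenvalue promise used in [1] brings it within reach. Let $p_{\max}$ and $p_{\min}$ be the extreme nonzero eigenvalues. Set

$$C_\alpha(\rho)=\frac{1}{p_{\min}^{\alpha-1}\operatorname{Tr}\rho^\alpha}\left(\frac{p_{\max}^\alpha-p_{\min}^\alpha}{p_{\max}-p_{\min}}\right)^2,$$

reading the quotient as a derivative when the two coincide.

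**Corollary 7.** *Fix $\alpha>1$ and $\kappa>0$, and consider states of rank at least two with $p_{\min}>\kappa$. For these states, Theorem 1 holds for $\rho^\alpha/\operatorname{Tr}\rho^\alpha$ with cost $C_\alpha$ and $K=K(\alpha,\kappa,c_0,c)$. No cost below $C_\alpha(\rho)$ gives vanishing error on all nearby states with the same support as $\rho$.*

**Proof.** For $f(x)=x^\alpha$ and $x/y=e^{2t}$,

$$\frac{f[x,y]^2}{y^{\alpha-1}}=x^{\alpha-1}\left(\frac{\sinh\alpha t}{\sinh t}\right)^2.$$

This increases with $x$ and with $|t|$. Its maximum over pairs of nonzero eigenvalues is therefore $ZC_\alpha$, which is at least $\alpha^2p_{\max}^{\alpha-1}$. Theorem 2, applied on the support to an admissible function agreeing with $x^\alpha$ on $[\kappa,1]$, gives the lower bound.

For the protocol, choose $\Gamma_0$ as in the proof of Theorem 1. Then take a smooth positive $g$ equal to $x^{\alpha-1}$ on $[\kappa,1]$, with $g(0)=\Gamma_0$. We have $\|D\|^2\le\Gamma_0$. The terms $g(p_k)$ and $g(p_j)^2/g(0)$ in (1) are also at most $\Gamma_0$. Thus $\Gamma_f(\rho)\le\Gamma_0$, and the rest of that proof applies. ∎

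In particular, the optimal cost of squaring is

$$C_2(\rho)=\frac{(p_{\max}+p_{\min})^2}{p_{\min}\operatorname{Tr}\rho^2}.$$

Its divergence as $p_{\min}\to0$ is a quantitative counterpart of the obstruction in [3]. It also shows that $g(0)>0$ cannot simply be dropped from the promise-free form of Theorem 1.

## V. Conclusions

For a fixed admissible function, formula (1) is the optimal dimension-free number of input copies per independent output. Three evolutions generated by SWAPs and flag operators approach this cost arbitrarily closely, with total error $O(M^{-1/2})$.

We have not optimized how the error constant depends on $f$ or on $c-c_0$, and the results do not cover functions that sharpen as the dimension grows. For full-rank states in a known dimension, the terms of (1) involving $p_0$ are not shown to be necessary. The corresponding rates for functions of several noncommuting states remain open.

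## Appendix A: Gaussian Approximation

We prove Lemma 3. For now let $\psi$ be any unit vector, $P=|\psi\rangle\langle\psi|$, $Q=1-P$, and $\mathcal N=\sum_aQ_a$. Write $R=O_*(\epsilon)$ if $\|R\Phi\|\le K\epsilon\|(\mathcal N+1)^q\Phi\|$ for an absolute constant $q$. Such bounds multiply for operators that change $\mathcal N$ by a bounded amount.

If a two-particle operator satisfies $P_bC_{ab}P_b=0$, then on the whole tensor product

$$
\Big\|\sum_{b\ne a}C_{ab}\Phi\Big\|\le2\|C\|\sqrt N\,\|(\mathcal N+1)^{1/2}\Phi\|. \tag{A1}
$$

Indeed, write $C_{ab}=C_{ab}Q_b+Q_bC_{ab}P_b$. Cauchy–Schwarz bounds the sum of the first terms. The sum of the second terms raises $\sum_{b\ne a}Q_b$ by exactly one, and its adjoint is of the first type.

**Reduction to four particles.** Each Hamiltonian has the form

$$H=\frac1{N-1}\sum_{a\ne b}B_{ab}\,w(X_a,X_b)+\text{h.c.},\qquad\|B\|\le1.$$

Since $P_b\,\mathrm{SWAP}_{ab}P_b=\rho(\psi)_aP_b$, (A1) shows that $\delta_a=X_a-\rho(\psi)_a$ is $O_*(N^{-1/2})$. It changes $\mathcal N$ by at most two. Duhamel's formula then gives $\chi(X_a)-\chi(\rho(\psi))_a=O_*(\|\chi\|_*N^{-1/2})$. Together with the variance bound for an independent average, this proves the estimation claim.

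Expand $e^{imX_a}e^{inX_b}$ in a Dyson series to second order in $\delta_a,\delta_b$. The remainder is an integral of products of three $\delta$'s and one-particle unitaries, with the exact propagator on the left. It is $O_*((|m|+|n|)^3N^{-3/2})$, so the total remainder in $H$ is $O_*(N^{-1/2})$.

Now expand the sums in the remaining $\delta$'s. Let $\mathbb U$ denote averaging over four distinct particles. Coincident indices and normalization corrections have relative weight $O(1/N)$. Hence

$$H=N\,\mathbb U(B')+\mathbb U(B'')+O_*(N^{-1/2}),$$

with Hermitian $B',B''$ of norm at most $K$. For unit $W$, the expectation $\langle W^{\otimes4},B'W^{\otimes4}\rangle$ replaces each $\delta$ by $\rho(W)-\rho(\psi)$. It therefore agrees with $\mathsf h(W)$ to second order at $\psi$.

**Reduction to a quadratic Hamiltonian.** Apply this at each point $\psi_t$ of the trajectory. Choose a Hermitian one-particle operator $k_t$ with $k_t\psi_t=i\dot\psi_t$. Up to a scalar, which only affects phases, we can take $\|k_t\|\le K$. Pass to the frame generated by $\sum_a(k_t)_a$. There the reference vector is $\psi_0$, and it is a critical point of the new symbol on the unit sphere. Absorb the change of frame into $B'$, and subtract a scalar so that the symbol vanishes at $\psi_0$.

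On symmetric vectors, write $N\mathbb U(B')$ in normal order, splitting each creation and annihilation operator along $\psi_0$ and $\psi_0^\perp$. A monomial with $l$ operators in $\psi_0^\perp$, whose kernel has operator norm at most $K$, has norm at most $K(n+l)^{l/2}$ on $\mathcal N=n$. Each operator in the mode $\psi_0$ has norm at most $\sqrt N$. The terms with a given $l$ therefore total $O_*(N^{1-l/2})$.

The terms $l=0,1$ vanish. For $l=2$, replacing the operators in the mode $\psi_0$ by $\sqrt N$, and the normalization by its leading order, costs $O_*(1/N)$. The same expansion shows that $\mathbb U(B'')$ is a scalar plus $O_*(N^{-1/2})$. The Hamiltonian in the moving frame is thus

$$\text{real scalar}+\mathbb H_t+O_*(N^{-1/2}). \tag{A2}$$

Here $\mathbb H_t$ is the normal-ordered quantization of the quadratic Taylor term

$$\langle z,A_tz\rangle+\operatorname{Re}\langle z\otimes z,b_t\rangle$$

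of the symbol, in the chart $\sqrt{1-\|z\|^2}\,\psi_0+z$. Both the operator norm of $A_t$ and the vector norm of $b_t$ are at most $K$, since they are constant multiples of blocks of the symmetrized $B'$. Equation (A2) remains true if the scalar-subtracted Hamiltonian is extended by zero to $\mathcal N>N$.

**Dynamics.** The quadratic Taylor term generates the linearized flow modulo phase. Hence $\mathbb H_t$ evolves the vacuum into the Gaussian vector of $T$, after returning to the original frame. Only the terms containing $b_t$ change $\mathcal N$, and they change it by two. Along this evolution,

$$\frac d{dt}\langle(\mathcal N+1)^q\rangle\le K_q\langle(\mathcal N+1)^q\rangle.$$

Gronwall's inequality gives the moment bounds. Duhamel's formula, with the error in (A2) acting on the Gaussian vector, gives the norm approximation.

Finally, $H_1$ is linear in $w_1$, and $\psi_0$ is a critical point of its symbol for every kernel. By (A2), changing the kernel adds a real scalar and $O_*(\|w_1'-w_1\|_*)$. The same Duhamel estimate proves the stability claim. ∎

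## Appendix B: Matching the Covariance

We prove Lemma 4. Eigenvalue indices now run over $1,\dots,r$. Put $s=\sin\phi$ and $t=\cos\phi$, which are smooth and positive. For a function $\chi$, let $\chi^{[1]}$ be the matrix $(\chi[p_j,p_k])$, and let $\circ$ denote the entrywise product. The derivative of $\chi(\rho)$ in direction $\Delta$ is $\chi^{[1]}\circ\Delta$.

**The linearized flows.** Write $W=(\sqrt\rho+z_0,z)$. The first two symbols are quadratic in $W_1W_0^\dagger$ and its adjoint, so their flows fix $\psi_0$. Their quadratic terms are

$$\frac i2\sum_{j,l}\sqrt{p_jp_l}\,w_1(p_j,p_l)\,\bar z_{jj}\bar z_{ll}+\text{c.c.},\qquad\frac i2\sum_{j,k}\sqrt{p_jp_k}\,w_2(p_j,p_k)\,\bar z_{jk}\bar z_{kj}+\text{c.c.}$$

The linearized maps $T_1,T_2$ therefore fix $z_0$ and are generated, respectively, by

$$
\dot z_{jk}=\delta_{jk}\sum_l\sqrt{p_jp_l}\,w_1(p_j,p_l)\bar z_{ll},\qquad\dot z_{jk}=\sqrt{p_jp_k}\,w_2(p_j,p_k)\bar z_{kj}. \tag{B1}
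$$

Both generators equal their transposes.

For the third flow, set $V_\pm=W_0\mp iW_1$ and $\rho_\pm=V_\pm V_\pm^\dagger/2$. The symbol is $\operatorname{Tr}[\phi(\rho_++\rho_-)(\rho_+-\rho_-)]$, whence

$$i\dot V_\pm=\big(\pm\phi(\rho_++\rho_-)+d\phi_{\rho_++\rho_-}[\rho_+-\rho_-]\big)V_\pm.$$

The right side agrees with $\pm\phi(V_\pm V_\pm^\dagger)V_\pm$ to first order in $\rho_+-\rho_-$, and $\rho_+=\rho_-$ along the trajectory. Thus $T_3$ is the derivative at $V_\pm=\sqrt\rho$ of

$$V_\pm\mapsto e^{\mp i\phi(V_\pm V_\pm^\dagger)}V_\pm. \tag{B2}$$

This gives the stated $\psi$. With $\chi=e^{\mp i\phi}$, the derivative acts as

$$v_{jk}\mapsto\big(\chi(p_j)+p_k\chi[p_j,p_k]\big)v_{jk}+\sqrt{p_jp_k}\,\chi[p_j,p_k]\,\overline{v_{kj}}.$$

So $T_3$ is tame. The generators (B1) with bounded kernels, and the projections onto $\psi_0^\perp$ and $\psi^\perp$, are tame too. Since $\sum p_j=1$, the form (3) is preserved by products, with constants multiplying up to an absolute factor. It is also preserved by transposition. Hence the exponentials $T_1,T_2$, and then $\Sigma$, are tame.

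**The output variance.** The variation of $\operatorname{Tr}[AW_0W_0^\dagger]$ at the output is $2\operatorname{Re}\langle v_A,T(z_0,z)\rangle$. We first compute it for (B2) alone.

When $z=0$, the output $W_0W_0^\dagger$ is $h$ of the input state. The variation is $2\operatorname{Re}\langle(h^{[1]}\circ A)\sqrt\rho,z_0\rangle$.

When $z_0=0$, put $\zeta=z\sqrt\rho$. Then (B2) gives

$$\delta W_0=-s(\rho)z-\big(s^{[1]}\circ(\zeta-\zeta^\dagger)\big)\sqrt\rho.$$

Multiplying on the right by $\sqrt\rho\,t(\rho)$ and adding the adjoint shows that the variation is $-2\operatorname{Re}\langle n,z\rangle$, where

$$n_{jk}=u(p_j,p_k)\sqrt{p_k}\,A_{jk},\qquad u(x,y)=s(x)t(y)-s[x,y]\big(xt(x)-yt(y)\big).$$

Since $z_0\perp\sqrt\rho$, it follows that

$$\operatorname{Re}\langle v_A,\Sigma v_A\rangle=\operatorname{Var}_\rho(h^{[1]}\circ A)+\|T_1T_2n\|^2. \tag{B3}$$

**The kernel $w_2$.** Define $m(x,y)=\theta(y)-h[x,y]^2$. Put $\beta=\Gamma_0/\Gamma$ and $m_0=(1-\beta)\min\theta$. The hypothesis gives

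$$m(p_j,p_k)\ge m_0\quad(j\ne k),\qquad m(0,0)\ge m_0. \tag{B4}$$

Let a tilde exchange the two arguments of a function. By (B1), $T_2$ acts on the coefficients of $n$ as

$$\binom u{\tilde u}\mapsto e^{w_2J}\binom u{\tilde u},\qquad J=\begin{pmatrix}0&x\\y&0\end{pmatrix}.$$

We want to send $u$ to $\sqrt m$. Put $\mathsf S=s(x)t(y)+s(y)t(x)$ and $\mathsf P=xs(x)t(x)+ys(y)t(y)$. Direct expansion gives

$$(x-y)u=x\mathsf S-\mathsf P,\qquad\mathsf P^2-xy\mathsf S^2=(x-y)^2\,h[x,y]\,(1-h[x,y]).$$

Consequently,

$$
u+\tilde u=\mathsf S,\qquad\sqrt y\,u+\sqrt x\,\tilde u=\frac{\mathsf P+\sqrt{xy}\,\mathsf S}{\sqrt x+\sqrt y},\qquad yu^2-x\tilde u^2=ym-x\tilde m. \tag{B5}
$$

Both sides of the last identity equal $(y-x)h[x,y](1-h[x,y])$.

On the relatively open subset of $[0,1]^2$ where $m,\tilde m>0$, put $u_*=\sqrt m$. We have $u_*(0,y)=u(0,y)=s(y)t(y)$. Therefore

$$\tau=\frac{(u_*-u)/x+(\tilde u_*-\tilde u)/y}{u+\tilde u+u_*+\tilde u_*}$$

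is smooth and symmetric there, including on the axes. The last identity in (B5) yields

$$u_*-u=\tau x(\tilde u_*+\tilde u),\qquad\tilde u_*-\tilde u=\tau y(u_*+u).$$

For $xy>0$, both $\ell=\sqrt y\,u+\sqrt x\,\tilde u$ and its starred version are positive, and $\tau\sqrt{xy}=(\ell_*-\ell)/(\ell_*+\ell)$. Hence $\tau^2xy<1$, and

$$w=2\sum_{n\ge0}\frac{\tau^{2n+1}(xy)^n}{2n+1}$$

is smooth. Since $J^2=xy$, we have $e^{wJ}=(1-\tau J)^{-1}(1+\tau J)$, which sends $(u,\tilde u)$ to $(u_*,\tilde u_*)$.

Define $w_2$ by multiplying $w$ by a smooth symmetric cutoff, equal to 1 where $\min(m,\tilde m)\ge m_0/2$ and to 0 where $\min(m,\tilde m)\le m_0/4$. By (B4), the off-diagonal entries of $T_2n$ have total squared norm

$$\sum_{j\ne k}p_k\,m(p_j,p_k)|A_{jk}|^2. \tag{B6}$$

They are unchanged by $T_1$. The diagonal entries of $T_2n$ are $\nu(p_j)\sqrt{p_j}\,a_j$, where $a_j=A_{jj}$ and $\nu(x)=e^{xw_2(x,x)}s(x)t(x)>0$.

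**The kernel $w_1$.** We want $T_1$ to give the diagonal entries the squared norm

$$\mathcal Q(a)=\|a\|_h^2-\operatorname{Var}_p(h'a)+\lambda\Big(\sum_jh(p_j)a_j\Big)^2,\qquad\|a\|_h^2=\sum_jh(p_j)a_j^2.$$

Write $a=a^0+\bar a$, with $\bar a$ constant and $\sum_j h(p_j)a^0_j=0$. By (2),

$$\operatorname{Var}_p(h'a)^{1/2}\le\sqrt\beta\,\|a^0\|_h+\|h'\|_\infty|\bar a|.$$

Since $\sum_j h(p_j)\ge\min\theta$, a sufficiently large constant $\lambda$ ensures $\mathcal Q(a)\ge\frac{1-\beta}2\|a\|_h^2$.

We next represent $\mathcal Q$ by a fixed kernel. The function $\chi(x)=(m(x,x)/\nu(x)^2-1)/x$ vanishes wherever $m(x,x)\ge m_0/2$. In particular it vanishes near 0, so it is smooth. By (B4) and uniform continuity, there is a fixed $\delta_0>0$ such that $\chi(p_j)\ne0$ implies $|p_j-p_l|\ge\delta_0$ for all $l\ne j$. Choose finitely many smooth real functions $\vartheta_i$, with supports of diameter less than $\delta_0$ and $\sum_i\vartheta_i^2=1$ on $[0,1]$. Put

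$$\eta(x,y)=\frac{\chi(x)+\chi(y)}2\sum_i\vartheta_i(x)\vartheta_i(y)+\frac{h'(x)h'(y)+\lambda\theta(x)\theta(y)}{\nu(x)\nu(y)}.$$

For any kernel write $[\eta]_{jl}=\sqrt{p_jp_l}\,\eta(p_j,p_l)$. The first term of $\eta(p_j,p_l)$ equals $\chi(p_j)\delta_{jl}$. Hence the quadratic form of $1+[\eta]$ at the vector $(\nu(p_j)\sqrt{p_j}a_j)_j$ is exactly $\mathcal Q(a)$. In particular $1+[\eta]\ge1/K$.

The kernel has finite rank: $\eta(x,y)=\mathbf b(x)^{\mathsf T}\mathsf A\,\mathbf b(y)$ for a fixed smooth $\mathbf b$ and a fixed real symmetric $\mathsf A$. Define

$$w_1(x,y)=\frac12\,\mathbf b(x)^{\mathsf T}\left(\int_0^1(1+\xi\mathsf A\mathsf G)^{-1}\mathsf A\,d\xi\right)\mathbf b(y).$$

Let $V$ have columns $\sqrt{p_j}\,\mathbf b(p_j)$. Then $\mathsf G=VV^{\mathsf T}$ and $[\eta]=V^{\mathsf T}\mathsf AV$, so $[w_1]=\frac12\log(1+[\eta])$. Moreover,

$$(1+\xi\mathsf A\mathsf G)^{-1}=1-\xi\mathsf AV(1+\xi[\eta])^{-1}V^{\mathsf T}$$

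is uniformly bounded. This proves the boundedness and Lipschitz claims on a fixed neighborhood of the possible matrices $\mathsf G$. For estimates outside that neighborhood, set $w_1=0$.

On real diagonal vectors, $T_1$ acts as $e^{[w_1]}$, so the diagonal contribution to $\|T_1T_2n\|^2$ is $\mathcal Q(a)$. Adding this to (B6) in (B3) gives

$$\operatorname{Re}\langle v_A,\Sigma v_A\rangle=\operatorname{Tr}[h(\rho)A^2]+\lambda\big(\operatorname{Tr}[h(\rho)A]\big)^2.$$

Subtract $\|v_A\|^2=\operatorname{Tr}[h(\rho)A^2]-(\operatorname{Tr}[h(\rho)A])^2$ and polarize to obtain (4). ∎

## Appendix C: Independence of the Outputs

We prove Lemma 5. Write $\psi=(W_0,W_1)$, $q_j=h(p_j)$ and $\sigma=F(\rho)$. The ratios $q_j/p_j$ and the norm $\|W_1\|$ are bounded above and below. Call a matrix $A$ *centered* if $\operatorname{Tr}\sigma A=0$.

Call an operator *hidden* if it preserves each flag configuration and acts trivially on the data registers with flag 0. A hidden unitary changes none of the $\omega_S$. We construct one that decouples a given retained particle with error $O(1/N)$.

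**Step 1: a hidden generator.** Let $\mathfrak k=\{(v,0):v\perp W_0\}\subset\psi^\perp$. Choose real bases $A_\mu,B_\mu$ of the centered Hermitian matrices, dual for the inner product $\operatorname{Tr}[W_0AW_0B]$. Then $v_\mu=(A_\mu W_0,0)$ and $v^\mu=(W_0B_\mu,0)$ are dual complex bases of $\mathfrak k$. The projector onto $\mathfrak k$ is $\sum_\mu|v^\mu\rangle\langle v_\mu|$.

The vacuum satisfies $\hat\varphi(iv)\Omega=i\hat\varphi(v)\Omega$. Since $T^{\mathsf T}iT=i$, this gives $\hat\varphi(i\Sigma v)\Psi=i\hat\varphi(v)\Psi$. Using $2\hat a(v)=\hat\varphi(v)+i\hat\varphi(iv)$, we find

$$\hat a(v_\mu)\Psi=i\hat\varphi(y_\mu)\Psi,\qquad y_\mu=(y_\mu^0,y_\mu^1):=-\tfrac i2(\Sigma-1)v_\mu. \tag{C1}$$

By (4), $\langle AW_0,y_\mu^0\rangle$ is real for every Hermitian $A$. Hence $y^0_\mu W_0$ is Hermitian, and $y_\mu^0=W_0D_\mu$ with $D_\mu$ Hermitian. Since $y_\mu\perp\psi$, the number $\langle W_1,y_\mu^1\rangle$ is also real.

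Let $\mathsf R(B)$ be right multiplication by $B$, which acts on the purifying register only. Let $\Pi$ project onto $W_1$, and put $J_\mu=|y_\mu^1\rangle\langle W_1|/\|W_1\|^2$. With direct sums referring to the flag, define

$$C_\mu=\mathsf R(D_\mu)\oplus\big(J_\mu+J_\mu^\dagger(1-\Pi)\big),\qquad\mathcal G=\sum_\mu(\mathsf R(B_\mu)\oplus0)\otimes C_\mu.$$

These operators are Hermitian and hidden. They satisfy $C_\mu\psi=y_\mu$ and $\langle\psi,C_\mu\psi\rangle=0$.

**Step 2: the bound $\|\mathcal G\|\le K$.** Split $\Sigma-1=L_++L_-$ on $\psi^\perp$ into its complex-linear and antilinear parts. From $\Sigma i\Sigma=i$ and $\Sigma>0$ we get $1+L_+=(1+L_-^2)^{1/2}$. Thus $0\le L_+\le L_-^2$, and

$$|\langle v,L_+v'\rangle|\le\|L_-v\|\,\|L_-v'\|.$$

Combined with tameness, this has two consequences.

- For $j\ne k$, $L_-$ maps entry $jk$ to entry $kj$ with norm at most $K\sqrt{p_jp_k}$, while $L_+$ preserves entry $jk$ and has norm at most $Kp_jp_k$ there.
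- Both maps preserve diagonal vectors, and their blocks from entry $jj$ to entry $ll$ have norm at most $K\sqrt{p_jp_l}$.

Let $E_{jk}$ be the matrix units and $e_{jk}=(E_{jk},0)$. Write

$$\sum_\mu B_\mu\otimes y_\mu=\sum_{j,k}q_j^{-1/2}E_{jk}\otimes\xi_{jk}.$$

Duality gives $\sum_\mu\operatorname{Tr}[W_0AW_0B_\mu]A_\mu=A-\operatorname{Tr}\sigma A$ for every complex $A$. Taking $A=q_k^{-1/2}E_{kj}$ yields

$$
\begin{aligned}
\xi_{jk}&=-\tfrac i2\big(\sqrt{q_j/q_k}\,L_+e_{kj}+L_-e_{jk}\big)\qquad(j\ne k),\\
\xi_{jj}&=-\tfrac i2(\Sigma-1)\big(e_{jj}-\sqrt{q_j}\,(W_0,0)/\|W_0\|^2\big).
\end{aligned}
$$

So for $j\ne k$, the vector $\xi_{jk}$ is supported on entry $kj$ and has norm at most $K\sqrt{p_jp_k}$. The vector $\xi_{jj}$ is diagonal, with $ll$ entry of norm at most $K\sqrt{p_jp_l}$.

It follows that $\sum_\mu B_\mu\otimes D_\mu$ is a combination of the $E_{jk}\otimes E_{kj}$ and the $E_{jj}\otimes E_{ll}$ with bounded coefficients. It is a weighted SWAP plus a diagonal matrix, and so has bounded norm.

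The operator $\sum_\mu\mathsf R(B_\mu)\otimes J_\mu$ vanishes when its second factor is orthogonal to $W_1$. For a basis vector $|j\rangle$ of the first purifying register, it maps

$$|j\rangle\otimes W_1\mapsto q_j^{-1/2}\sum_k|k\rangle\otimes\xi^1_{jk}.$$

These images have squared norm at most $K\sum_kp_k=K$, and they have disjoint supports for different $j$. This operator is therefore bounded as well, and $\|\mathcal G\|\le K$.

**Step 3: decoupling one particle.** Let $G=N^{-1}\sum_{b\ge2}\mathcal G_{1b}$. By (A1), $G=O_*(N^{-1/2})$. For an orthonormal basis $(e_i)$ of $\psi^\perp$, separating particle 1 gives

$$\Psi^{\le N}=\psi\otimes\sqrt{1-\mathcal N/N}\,\Psi^{\le N-1}+N^{-1/2}\sum_ie_i\otimes(\hat a(e_i)\Psi)^{\le N-1}. \tag{C2}$$

By the moment bounds, this differs from $\psi\otimes\Psi^{\le N-1}$ by $O(N^{-1/2})$, even after applying a fixed power of $\mathcal N+1$. Also $\|G^2\Psi^{\le N}\|\le K/N$. Hence

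$$e^{-iG}\Psi^{\le N}=\Psi^{\le N}-iG(\psi\otimes\Psi^{\le N-1})+O(1/N).$$

On the other $N-1$ particles, with $Q$ the projector onto $\psi^\perp$,

$$\sum_{b\ge2}(C_\mu)_b=\hat a^\dagger(y_\mu)\sqrt{N-1-\mathcal N}+\sqrt{N-1-\mathcal N}\,\hat a(y_\mu)+\sum_{b\ge2}(QC_\mu Q)_b.$$

After summing over $\mu$, the last term contributes at most $\|\mathcal G\|\|\mathcal N\Psi\|/N$ to $G(\psi\otimes\Psi^{\le N-1})$. The maps $\sum_\mu v^\mu\otimes\hat a(y_\mu)$ and $\sum_\mu v^\mu\otimes\hat a^\dagger(y_\mu)$ are bounded by $K(\mathcal N+1)^{1/2}$, because their kernels are blocks of $\mathcal G$. We may therefore replace the square roots by $\sqrt N$, obtaining

$$G(\psi\otimes\Psi^{\le N-1})=N^{-1/2}\sum_\mu v^\mu\otimes(\hat\varphi(y_\mu)\Psi)^{\le N-1}+O(1/N).$$

By (C1) and (C2), $i$ times this leading term is exactly the component of $\Psi^{\le N}$ with particle 1 in $\mathfrak k$. The corresponding component of $e^{-iG}\Psi^{\le N}$ is thus $O(1/N)$. The flag-0 subspace is the sum of $\mathfrak k$ and the line through $(\sqrt\sigma,0)$. So the part of $e^{-iG}\Psi^{\le N}$ with first flag 0 is within $K/N$ of a vector $(\sqrt\sigma,0)\otimes\Psi'$.

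**Step 4: all particles.** The Araki–Yamagami inequality [17] states that

$$\|(XX^\dagger)^{1/2}-(X'X'^\dagger)^{1/2}\|_2\le\sqrt2\,\|X-X'\|_2$$

for matrices of the same shape. Apply it to the two vectors from Step 3, viewed in each flag configuration as purifications of the retained data. Let $\mathcal P_a$ project the $a$th factor of Hilbert–Schmidt space onto $\sqrt\sigma$. Since $G$ is hidden, we get

$$\sum_{S\ni1}\|(1-\mathcal P_1)\sqrt{\omega_S}\|_2^2\le K/N^2.$$

By symmetry the same holds for every particle. As in the Efron–Stein inequality, commuting projectors satisfy $1-\prod_{a\in S}\mathcal P_a\le\sum_{a\in S}(1-\mathcal P_a)$. Summing over the $N$ particles gives

$$\sum_S\pi_S(1-\beta_S^2)\le K/N,\qquad\beta_S=\operatorname{Tr}\big[\sqrt{\omega_S/\pi_S}\,\sqrt{\sigma^{\otimes S}}\big].$$

The root fidelity is at least $\beta_S$, so $\|\omega_S-\pi_S\sigma^{\otimes S}\|_1\le2\pi_S\sqrt{1-\beta_S^2}$. Cauchy–Schwarz proves the first claim.

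Finally, $|S|-NZ/\Gamma$ is a sum of bounded one-particle operators with mean zero in $\psi$. It is $O_*(\sqrt N)$ by (A1), which proves the second claim. ∎

## Appendix D: The Lower Bound

We prove Theorem 2. In this appendix, constants may depend on the state and the dimension.

Put $N=\lceil cM\rceil$, and let $e_M(\rho')\le2$ be the conversion error. Let $\mathcal U$ be the set of full-rank states in an open neighborhood on which $e_M\to0$. By dominated convergence, $\int_{\mathcal U}e_M\to0$. Following Bahadur [18], use translation invariance of Lebesgue measure and pass to a diagonal subsequence. For almost every $\varrho\in\mathcal U$ we then have

$$e_M(\varrho+\Delta/\sqrt N)\to0 \tag{D1}$$

for all traceless Hermitian $\Delta$ whose entries have rational real and imaginary parts. Fix such a $\varrho$, and put $\sigma=F(\varrho)$.

Let $A=A_1+iA_2$, with $A_1,A_2$ Hermitian and $\operatorname{Tr}\sigma A=0$. Define

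$$\hat A_j=M^{-1/2}\sum_{a=1}^M(A_j)_a,\qquad R=\epsilon^{-1}\big(\sin\epsilon\hat A_1+i\sin\epsilon\hat A_2\big).$$

The exponentials $e^{\pm i\epsilon\hat A_j}$ are tensor powers. Expanding each factor to second order gives

$$
\begin{aligned}
\lim_M\operatorname{Tr}[\sigma^{\otimes M}R^\dagger R]&=\operatorname{Tr}\sigma A^\dagger A+O(\epsilon^2),\\
\lim_M\operatorname{Tr}\big[F(\varrho+t\Delta/\sqrt N)^{\otimes M}\sin\epsilon\hat A_j\big]&=e^{-\epsilon^2\operatorname{Tr}\sigma A_j^2/2}\,\sin\!\Big(\frac{\epsilon t}{\sqrt c}\operatorname{Tr}\big[A_j\,dF_\varrho[\Delta]\big]\Big).
\end{aligned} \tag{D2}
$$

Set $R'=\Lambda_M^\dagger(R)$ and $\ell_M(t)=\operatorname{Tr}[R'\varrho_t^{\otimes N}]$, where $\varrho_t=\varrho+t\Delta/\sqrt N$. The second derivative of $\varrho_t^{\otimes N}$ has bounded trace norm for $|t|\le1$ and large $M$. To see this, use $\|X\|_1\le\|(\varrho_t^{-1/2})^{\otimes N}X\|_2$. The $\binom N2$ terms have weight $2/N$ each, and they are orthogonal in this norm because $\operatorname{Tr}\Delta=0$.

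Since $\|R'\|\le2/\epsilon$, the functions $\ell_M$ have uniformly bounded second derivatives. By (D1) and (D2) they converge at rational $t$, so their derivatives at zero converge too:

$$\lim_M\ell_M'(0)=c^{-1/2}\operatorname{Tr}\big[A\,dF_\varrho[\Delta]\big]+O(\epsilon^2).$$

By linearity this extends to all complex traceless $\Delta$.

Work in an eigenbasis of $\varrho$, with eigenvalues $p_1,\dots,p_d$ and $Z=\operatorname{Tr}f(\varrho)$. Take

$$B=f^{[1]}\circ A-\operatorname{Tr}[\varrho\,(f^{[1]}\circ A)],\qquad\Delta=\varrho B^\dagger,\qquad V=\operatorname{Tr}\varrho B^\dagger B.$$

Then $\operatorname{Tr}[A\,dF_\varrho[\Delta]]=V/Z$. Also $\ell_M'(0)=\operatorname{Tr}[\varrho^{\otimes N}\hat B^\dagger R']$, where $\hat B=N^{-1/2}\sum_aB_a$. Cauchy–Schwarz and the Kadison–Schwarz inequality $R'^\dagger R'\le\Lambda_M^\dagger(R^\dagger R)$ give

$$|\ell_M'(0)|^2\le V\operatorname{Tr}\big[\Lambda_M(\varrho^{\otimes N})R^\dagger R\big].$$

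Letting $M\to\infty$ and then $\epsilon\to0$, we obtain

$$V\le cZ\operatorname{Tr}[f(\varrho)A^\dagger A].$$

The choice $A=E_{jk}$ with $j\ne k$ gives $f[p_j,p_k]^2/g(p_k)\le cZ$. Centered real diagonal $A$ give $\|\Pi_pD\,\Pi_{f(p)}\|^2\le cZ$.

Thus the maximum in (1), evaluated on the $d$ eigenvalues of $\varrho$, is at most $cZ$ for almost every $\varrho\in\mathcal U$. Both sides are continuous on the closed state space, so the bound holds at $\rho$. If $\rho$ has a zero eigenvalue, this maximum is $\Gamma_f(\rho)$, and $c\ge C_f(\rho)$. If $\rho$ has full rank, it is (1) with the index 0 omitted. ∎
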